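# THE CAPACITY OF GROUP-ORBIT HOPFIELD NETWORKS IS A COUNT OF NESTED MULTISETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A group-orbit modern Hopfield network stores each memory as an orbit of a compact group $G\le O(d)$. Its known guarantees start from a bank of separated orbits and leave open how large such a bank can be. We determine that size. For every permutation group, the capacity at noise radius $\varepsilon$ lies between Pólya's counts of inequivalent colorings with $\varepsilon^{-c}$ and $\varepsilon^{-C}$ colors, where $c$ and $C$ are absolute constants. For every compact group, the same law holds with an explicit count of nested multisets. The constants depend only on the largest dimension of a simple Lie factor. They are therefore absolute for all finite groups and for all groups assembled from $\mathrm{SO}(2)$, $\mathrm{SO}(3)$, and permutations. For these groups we obtain a necessary and sufficient condition for exponential capacity, and show that capacity never falls below a polynomial in $d$.

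## 1 INTRODUCTION

Ramsauer et al. (2021) prove that a modern Hopfield network can hold exponentially many vectors. Anonymous (2027) replace each vector by its orbit under a known group. The resulting group-orbit network (G-MHN) treats all poses of an object as one memory. That paper certifies retrieval for a prescribed bank in terms of its orbit separation. Separation shrinks as a bank grows, however, so the certificate does not say how many memories a given symmetry permits, or whether exponential capacity survives at all.

The obvious parameters do not settle this. Sign changes and permutations of $d$ coordinates both leave an orbit space of dimension $d$. At a fixed noise radius, the first admits exponentially many memories and the second only polynomially many. The order of the group is no better a guide. A product of $d/2$ finite planar rotation groups can be arbitrarily large and still has exponential capacity.

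We show that, apart from large simple Lie factors, a single mechanism is responsible: the group contains all even permutations of many small blocks of features. A memory can then record only the multiset of those blocks. The mechanism can be nested, as in a set of sets. Everything else in the group costs at most a constant factor in the precision $\log(1/\varepsilon)$.

The contributions are the following.

- **A capacity law for each group.** Capacity is bounded on both sides by one recursive count of multisets, uniformly in the dimension and the noise radius (Theorem 1).
- **A closed formula for permutation symmetries.** The count can be taken to be $|G|^{-1}\sum_g q^{\mathrm{cyc}(g)}$ (Theorem 2).
- **When exponential capacity survives.** We identify the worst symmetry, prove a sharp bound in terms of composition factors, and characterize exponential capacity (Corollaries 1–3).

## 2 RELATED WORKS

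Without symmetry, exponential capacity is well understood (Demircigil et al., 2017; Ramsauer et al., 2021; Lucibello & Mézard, 2024), and Hu et al. (2024) relate optimal banks to spherical codes. Farrell et al. (2022) compute the classification capacity of invariant linear readouts, which is a different quantity. Generalization bounds for invariant models use the volume of the orbit space (Sannai et al., 2021; Tahmasebi & Jegelka, 2023). Volume describes a fixed group as $\varepsilon\to0$. For a finite group it gives $\varepsilon^{-d}/|G|$ separated orbits, which is vacuous once $|G|\ge\varepsilon^{-d}$.

The closest dimension-free results concern diameter and width. Gorodski et al. (2023) prove a universal lower bound on the diameter of nontrivial quotients of spheres of dimension at least two. Green (2020) proves that an orbit of a finite group has width $O(1/\sqrt{\log d})$, and Sah et al. (2023) extend this to higher codimension. Greedy selection from Green's measure gives on the order of $\log d$ separated orbits. In the discrete setting, Babai & Pyber (1994) show that a permutation group without large alternating composition factors has exponentially many orbits on subsets. We know of no earlier two-sided formula of the present kind for general linear groups.

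We use the reduction to primitive groups common to these works, together with Green's theorem on large primitive groups. The dyadic construction in Appendix C develops the test vectors in Section 3 of Green (2020).

## 3 ORBIT CAPACITY AND SHUFFLE SKELETONS

### 3.1 Update and capacity

We identify a compact group with its image $G\le O(d)$ and put $d_G(x,y)=\min_{g\in G}\|x-gy\|$. Given prototypes $\xi^1,\dots,\xi^M$, priors $\pi_a$, and normalized Haar measure $dg$, the G-MHN is

$$Z_a(x)=\int_G e^{\beta\langle g\xi^a,x\rangle}dg,\qquad P_x(a)=\frac{\pi_aZ_a(x)}{\sum_b\pi_bZ_b(x)},\qquad x_{t+1}=\frac1\beta\nabla\log\sum_a\pi_aZ_a(x_t).\tag{1}$$

**Definition 1 (Orbit capacity).** $\mathrm{Cap}_G(\varepsilon)$ is the largest $M$ for which there are prototypes in the unit ball, priors, and $\beta$ such that

$$d_G(x_0,\xi^a)\le\varepsilon\quad\Longrightarrow\quad P_{x_t}(a)>0.9\ \text{ for all }t\ge0 .$$

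Let $\mathrm{Pack}_G(\varepsilon)$ be the largest number of points of the unit ball at pairwise $d_G$-distance at least $\varepsilon$.

**Proposition 1 (Retrieval and packing).** *For $0<\varepsilon\le1$,*

$$\mathrm{Pack}_G(8\varepsilon)\le\mathrm{Cap}_G(\varepsilon)\le\mathrm{Pack}_G(2\varepsilon).\tag{2}$$

*The lower bound is attained with $\beta=4d\varepsilon^{-2}\log(3/\varepsilon)$. The upper bound holds for every retrieval rule.*

This is a routine consequence of energy descent (Appendix A). If unit-norm prototypes are required, one can keep the most populated shell of width $\varepsilon/4$ in an $\varepsilon$-packing and normalize it. This loses a factor $\lceil4/\varepsilon\rceil$ in size and a factor two in separation.

### 3.2 Nested multisets

Write $\mathrm{Ms}(k,n)=\binom{k+n-1}{n}$ for the number of multisets of $n$ items from an alphabet of size $k$.

**Definition 2 (Shuffle tree).** A shuffle tree $\mathcal T$ consists of an integer $w\ge0$ and a finite list of *clusters* $(n_c,\mathcal T_c)$, where $n_c\ge24$ and each $\mathcal T_c$ is a shuffle tree. If the list is empty, we require $w\ge1$ and the tree has height zero. Otherwise its height is one more than the largest height of a $\mathcal T_c$. Its degree, group, and count are

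$$D=w+\sum_cn_cD_c,\qquad N=\prod_cN_c\wr\mathrm{Alt}(n_c),\qquad B_{\mathcal T}(q)=q^w\prod_c\mathrm{Ms}\big(B_{\mathcal T_c}(q),n_c\big).\tag{3}$$

The group $N$ permutes $D$ coordinates. It fixes $w$ of them, and in cluster $c$ it shuffles $n_c$ *rows*, each of which is a copy of $\mathcal T_c$. The number $B_{\mathcal T}(q)$ counts $q$-colorings of the coordinates when the order of the rows is ignored at every level.

**Definition 3 (Skeleton).** $\mathcal T$ is a skeleton of $G$ if there are a homomorphism $N\to G$ and an $N$-equivariant linear isometric embedding $\mathbb R^d\to\mathbb R^D$.

## 4 CAPACITY LAWS

Let $\mathcal G_r$ be the class of compact Lie groups in which every simple ideal of the Lie algebra has dimension at most $r$. The number of simple factors, the central torus, and the component group are unrestricted. Finite groups and tori lie in $\mathcal G_0$. Products and wreath products built from finite groups, $\mathrm{SO}(2)$, and $\mathrm{SO}(3)$ lie in $\mathcal G_3$.

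**Theorem 1 (Capacity law).** *For each $r$ there is an integer $C=C(r)$ with the following property. Every closed $G\le O(d)$ in $\mathcal G_r$ has a skeleton $\mathcal T$ with $d\le D\le2d$ such that, for all integers $q\ge2$,*

$$\mathrm{Cap}_G(q^{-C})\ge B_{\mathcal T}(q),\qquad \mathrm{Cap}_G(q^{-1})\le B_{\mathcal T}(q^C).\tag{4}$$

*The second inequality holds for every skeleton, with $C=96$.*

Thus a memory with $k$ bits of precision holds as many objects as there are nested multisets with $\Theta(k)$ bits per coordinate. The same skeleton serves at all noise levels. A constant factor in precision cannot be avoided in such a law. The trivial group and the torus $\mathrm{SO}(2)^{d/2}$ both have count $q^d$, while their capacities scale as $\varepsilon^{-d}$ and $\varepsilon^{-d/2}$.

For a group of coordinate permutations, the skeleton can be bypassed. Let

$$\mathrm{Pol}_G(q)=\frac1{|G|}\sum_{g\in G}q^{\mathrm{cyc}(g)}$$

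be the number of inequivalent $q$-colorings (Pólya, 1937), where $\mathrm{cyc}(g)$ counts cycles.

**Theorem 2 (Pólya law).** *There is an absolute integer $C$ such that, for every $G\le\mathrm{Sym}(d)$ and every integer $q\ge2$,*

$$\mathrm{Cap}_G(q^{-C})\ge\mathrm{Pol}_G(q),\qquad \mathrm{Cap}_G(q^{-1})\le\mathrm{Pol}_G(q^C).\tag{5}$$

Two inequivalent colorings may differ in a single coordinate, so the colorings themselves are only about $d^{-1/2}$ apart after normalization. Theorem 2 says that equally many orbits can be placed at a distance independent of $d$.

The proofs have three parts. Appendix B passes to a subgroup that splits the space into blocks with small orbits and clusters of freely shuffled rows. A cluster of dimension about $nm$ contributes only $O(m\log n)$ to the logarithm of the index. This matters because the logarithm of its capacity can be far below $nm$. Appendix C builds random banks along the resulting tree, with losses that are summable over its unbounded depth. Appendix D gives the matching covers.

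## 5 CONSEQUENCES AND EXAMPLES

Throughout this section, $G\in\mathcal G_r$, and $C$ and $\mathcal T$ are those of Theorem 1. Proofs are in Appendix E.

### 5.1 The worst symmetries

**Corollary 1 (Universal floor).** *For every integer $q\ge2$, $\mathrm{Cap}_G(q^{-C})\ge\binom{d+q-1}{d}$.*

The right side is $\mathrm{Pol}_{\mathrm{Sym}(d)}(q)$. Up to a constant factor in precision, no group in $\mathcal G_r$ has less capacity than the full symmetric group.

**Corollary 2 (Composition factors).** *Let $t\ge3$, and suppose the component group of $G$ has no composition factor $\mathrm{Alt}(n)$ with $n>t$. Then*

$$\log\mathrm{Cap}_G(2^{-C})\ge\frac34\,\frac{d\log t}{t}.\tag{6}$$

*If the component group is solvable, then $\mathrm{Cap}_G(q^{-C})\ge q^d$.*

By Theorem 2, the order of Eq. (6) is attained by $\mathrm{Sym}(t)^{d/t}$.

### 5.2 Exponential capacity

Define the *load* of a coordinate $i\in\{1,\dots,D\}$ by

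$$\ell(i)=\sum_{c\ni i}\frac{\log n_c}{D_c},$$

where the sum runs over the nested clusters containing $i$. It measures the ordering information discarded per coordinate.

**Corollary 3 (Criterion for exponential capacity).** *Consider a sequence of groups in $\mathcal G_r$ with $d\to\infty$. There is a fixed $\varepsilon>0$ with $\liminf d^{-1}\log\mathrm{Cap}_G(\varepsilon)>0$ if and only if there is a fixed $\ell_0$ with $\liminf D^{-1}\#\{i:\ell(i)\le\ell_0\}>0$.*

Table 1 lists some cases. For example, sets of $n$ tokens with $m$ features each have exponential capacity exactly when $m=\Omega(\log n)$.

| Memories | Group | Count |
|---|---|---|
| Rotating features of any angular orders | $\mathrm{SO}(2)^k$ or $\mathrm{SO}(3)^k$ | $q^d$ |
| Weighted graphs on $n$ vertices | $\mathrm{Sym}(n)$ | $q^{\binom n2}$ |
| Sets of $n$ tokens in $\mathbb R^m$ | $\mathrm{Sym}(n)$ | $\mathrm{Ms}(q^m,n)$ |
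| Unordered clouds of $n$ points in $\mathbb R^3$ | $\mathrm{Sym}(n)\times\mathrm{SO}(3)$ | $\mathrm{Ms}(q,n)$ |
| Sets of $k$ sets of $n$ scalars | $\mathrm{Sym}(n)\wr\mathrm{Sym}(k)$ | $\mathrm{Ms}(\mathrm{Ms}(q,n),k)$ |

Table 1: Capacity at radius $\varepsilon$, with $q=\varepsilon^{-\Theta(1)}$ and absolute constants.

## 6 CONCLUSION

The capacity of an orbit memory is a count of nested multisets. Rotations in two or three dimensions, translations, and solvable groups preserve exponential capacity. It is lost when almost all coordinates belong to rows that are too small for the number of copies being shuffled.

The law concerns optimized banks and all perturbations of bounded norm. It does not give the threshold for average-case Gaussian noise, and it does not make the Haar integrals efficient to evaluate. The constants are large, and the proof relies on the classification of finite simple groups through the cited results. The dependence on $r$ cannot be dropped, since $O(d)$ has capacity $O(1/\varepsilon)$. A law that is uniform in $r$ remains open.

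## REFERENCES

Anonymous. Group-orbit modern Hopfield networks. Submitted to *ICLR*, 2027.

L. Babai and L. Pyber. Permutation groups without exponentially many orbits on the power set. *J. Combin. Theory Ser. A*, 66, 1994.

L. Birgé. On the risk of histograms for estimating decreasing densities. *Ann. Statist.*, 15, 1987.

A. Borel and J.-P. Serre. Théorèmes de finitude en cohomologie galoisienne. *Comment. Math. Helv.*, 39, 1964.

M. J. Collins. On Jordan's theorem for complex linear groups. *J. Group Theory*, 10, 2007.

M. Demircigil, J. Heusel, M. Löwe, S. Upgang, and F. Vermet. On a model of associative memory with huge storage capacity. *J. Stat. Phys.*, 168, 2017.

J. D. Dixon and B. Mortimer. *Permutation Groups*. Springer, 1996.

M. Farrell, B. Bordelon, S. Trivedi, and C. Pehlevan. Capacity of group-invariant linear readouts from equivariant representations. In *ICLR*, 2022. arXiv:2110.07472.

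C. Gorodski, C. Lange, A. Lytchak, and R. A. E. Mendes. A diameter gap for quotients of the unit sphere. *J. Eur. Math. Soc.*, 25, 2023. arXiv:1903.12619.

B. Green. On the width of transitive sets: bounds on matrix coefficients of finite groups. *Duke Math. J.*, 169, 2020. arXiv:1802.01904.

J. Y.-C. Hu, D. Wu, and H. Liu. Provably optimal memory capacity for modern Hopfield models. In *NeurIPS*, 2024.

C. Lucibello and M. Mézard. Exponential capacity of dense associative memories. *Phys. Rev. Lett.*, 132, 2024.

G. Pólya. Kombinatorische Anzahlbestimmungen für Gruppen, Graphen und chemische Verbindungen. *Acta Math.*, 68, 1937.

C. E. Praeger and J. Saxl. On the orders of primitive permutation groups. *Bull. London Math. Soc.*, 12, 1980.

H. Ramsauer et al. Hopfield networks is all you need. In *ICLR*, 2021.

A. Sah, M. Sawhney, and Y. Zhao. The cylindrical width of transitive sets. *Israel J. Math.*, 2023. arXiv:2101.11207.

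A. Sannai, M. Imaizumi, and M. Kawano. Improved generalization bounds of group invariant/equivariant deep networks via quotient feature spaces. In *UAI*, 2021.

B. Tahmasebi and S. Jegelka. The exact sample complexity gain from invariances for kernel regression. In *NeurIPS*, 2023.

## A CONVENTIONS, CITED RESULTS, AND RETRIEVAL

Logarithms are natural, and $H^0$ is the identity component of $H$. The *standard representation* of $\mathrm{Alt}(n)$ is the zero-sum subspace $\mathbf 1^\perp$. We use the following results, numbered as in the arXiv versions where applicable.

**(F1)** (Collins, 2007.) For $m\ge71$, a finite subgroup of $U(m)$ has an abelian normal subgroup of index at most $(m+1)!$. Hence the bound $(m+71)!$ holds for all $m$, and no finite subgroup of $U(m)$ maps onto $\mathrm{Alt}(n)$ when $n\ge m+72$.

**(F2)** (Praeger & Saxl, 1980.) A primitive permutation group of degree $n$ that does not contain $\mathrm{Alt}(n)$ has order at most $4^n$.

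**(F3)** (Green, 2020, Proposition 4.2 and Lemma 2.2.) Let $s$ be sufficiently large. Let $F\le U(s)$ be finite and irreducible, and suppose it permutes no nontrivial orthogonal decomposition. If its scalar subgroup has index at least $\exp(s/\log s)$, then $F$ has a normal subgroup $\mathrm{Alt}(n)$ with $n\ge cs/\log^4s$, where $c>0$ is absolute.

**(F4)** For $n\ge12$, the standard representation is the only nontrivial irreducible complex representation of $\mathrm{Alt}(n)$ of dimension below $n(n-3)/4$ (Gorodski et al., 2023, Lemma 15). Also, $\mathrm{Aut}(\mathrm{Alt}(n))=\mathrm{Sym}(n)$.

**(F5)** A compact Lie group has a finite subgroup meeting every component (Borel & Serre, 1964; see also Gorodski et al., 2023, Section 5).

For $\eta\le1$, the unit ball of $\mathbb R^k$ has an $\eta$-net of size at most $(3/\eta)^k$. We also need

$$\mathrm{Ms}(kk',n)\ge\mathrm{Ms}(k,n)\,\mathrm{Ms}(k',n),\tag{A.1}$$

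$$\log\mathrm{Ms}(k,n)\ge\tfrac14\min(n,\sqrt k)\,\log\max(n,k)\qquad(k\ge2).\tag{A.2}$$

The first holds because multisets of pairs map onto pairs of multisets. For the second, take $j=\min(n,\lfloor\sqrt k\rfloor)$ and use $\mathrm{Ms}(k,n)\ge\binom{k+n-1}{j}\ge\max(n,k)^{j/2}$.

**Proof of Proposition 1.** Two orbits within distance $2\varepsilon$ share an admissible query. This gives the upper bound.

Now take an $8\varepsilon$-separated bank with priors $\pi_a\propto e^{-\beta\|\xi^a\|^2/2}$, and put

$$\Theta(x)=\sum_a\int_Ge^{-\beta\|x-g\xi^a\|^2/2}dg,\qquad \Lambda=(3/\varepsilon)^d=e^{\beta\varepsilon^2/4}.$$

The posterior on pairs $(a,g)$ is proportional to this integrand, and $x_{t+1}$ is the posterior mean of $g\xi^a$. Jensen's inequality gives the usual descent estimate

$$\Theta(x_{t+1})\ge\Theta(x_t)\,e^{\beta\|x_{t+1}-x_t\|^2/2}.$$

We have $M\le\Lambda$. Each orbit is covered by at most $\Lambda$ balls of radius $\varepsilon$ centered on it, and these balls have equal mass. Hence $\Theta(x_t)\ge\Theta(x_0)\ge\Lambda^{-1}e^{-2\beta\varepsilon^2}$.

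On the other hand, $\Theta(x)\le\Lambda e^{-\beta\delta(x)^2/2}$, where $\delta(x)$ is the distance to the union of the orbits. Every step length and every $\delta(x_t)$ is therefore at most $\sqrt5\,\varepsilon$. Since $3\sqrt5<8$, induction shows that $x_t$ stays within $\sqrt5\,\varepsilon$ of the target orbit. The other orbits have total posterior mass at most

$$\Lambda^2\exp\big(2\beta\varepsilon^2-\tfrac12(8-\sqrt5)^2\beta\varepsilon^2\big)\le e^{-14\beta\varepsilon^2}<0.1.\qquad\square$$

## B CONSTR​UCTION OF THE SKELETON

Fix an integer $n_0\ge10^4+r$. It will be chosen large in terms of $r$.

### B.1 Three group-theoretic lemmas

Call a closed subgroup of $O(s)$ or $U(s)$ *thin* if its component group is abelian and, for $0<t\le1$, it is covered by $(2s/t)^{C_r\log(2s)}$ operator-norm balls of radius $t$. Here $C_r$ is a sufficiently large constant depending only on $r$. Open subgroups of thin groups are thin.

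**Lemma B.1 (Irreducible actions).** *Let $H\le U(s)$ be irreducible and in $\mathcal G_r$. At least one of the following holds.*

*(a) $H$ has a thin open normal subgroup of index at most $C_0^s$, where $C_0$ is absolute.*

*(b) For some $n\ge2$ and $u\le s/2$, the group $H$ acts unitarily on $(\mathbb C^u)^n$ and permutes the $n$ rows primitively. This action contains $\mathbb C^s$ as an invariant subspace of codimension at most $u$.*

*Proof.* If $H$ permutes a nontrivial orthogonal decomposition, it does so transitively, and a coarsest such decomposition gives (b).

Otherwise $\mathbb C^s$ is isotypic for $H^0$. Write $\mathbb C^s=W_1\otimes W_2$, with $H^0$ acting irreducibly on $W_1$ and trivially on $W_2$. Every $h\in H$ normalizes $\mathrm{End}(W_1)\otimes1$, so $h=h_1\otimes h_2$. The possible factors $h_2$ of determinant one form a finite irreducible group $F$, which permutes no nontrivial orthogonal decomposition.

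If the scalar subgroup of $F$ has index exceeding $C'^{\,s}$, for a large absolute $C'$, then (F3) applies. Indeed, abelian normal subgroups of $F$ are scalar, so (F1) excludes bounded $\dim W_2$. The space $W_2$ is isotypic for the resulting $\mathrm{Alt}(n)$. By (F4), $W_2=\mathbf 1^\perp\otimes W_3$. By (F4) and Schur's lemma, each $h\in H$ is a permutation on $\mathbf 1^\perp$ tensored with a unitary on $W_1\otimes W_3$. Extending $\mathbf 1^\perp$ to $\mathbb C^n$ gives (b).

In the remaining case, let $\mathbb T$ be the group of unit scalars and put $H'=H\cap\mathbb TH^0$. Since $W_1$ is a tensor product over the simple factors of $H^0$, there are $p\le\log_2s$ such factors. The semisimple Lie algebra has at most $6^pp!$ outer automorphisms. An element with scalar $h_2$ that induces an inner automorphism lies in $H'$, by Schur's lemma. Hence $[H:H']\le6^pp!\,C'^{\,s}\le C_0^s$. The component group of $H'$ is abelian.

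Each coroot acts with eigenvalues of modulus less than $s$. Conjugating into a maximal torus shows that every element of $\mathbb TH^0$ is $\exp Y$ with $\|Y\|\le\pi(1+rps)$. Here $Y$ lies in a Lie algebra of dimension at most $1+rp$. The exponential is $1$-Lipschitz on skew-Hermitian matrices, so a net in this Lie algebra shows that $H'$ is thin. $\square$

**Lemma B.2 (Trivial homomorphisms).** *Let $n\ge n_0$, and let $S$ be a finite group whose nontrivial quotients all map onto $\mathrm{Alt}(n)$. Then $S$ has no nontrivial representation of dimension at most $n-72$. It also has no nontrivial homomorphism to a group in $\mathcal G_r$ with solvable component group.*

*Proof.* The first assertion follows from (F1). For the second, $S$ is perfect, so its image lies in the identity component. By the first assertion, it acts trivially on each simple ideal of the Lie algebra. Its image is therefore central in the identity component, and hence trivial. $\square$

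The next proof uses the classical commutator construction of $3$-cycles (see Dixon & Mortimer, 1996).

**Lemma B.3 (Plain row permutations).** *Let $n\ge n_0m^4$. Let $S\le U(m)\wr\mathrm{Sym}(n)$ be finite and induce $\mathrm{Alt}(n)$ on the rows. After a unitary change of basis in each row, $S$ contains every even row permutation with identity blocks.*

*Proof.* We first claim that, for each set $T$ of at least $n/3$ rows, the elements acting as the identity outside $T$ induce $\mathrm{Alt}(T)$. Use downward induction. In the subgroup supported on $T\cup\{i\}$, the stabilizer of row $i$ induces $\mathrm{Alt}(T)$. The kernel of its action on that row induces a normal subgroup of $\mathrm{Alt}(T)$. This subgroup is nontrivial by (F1), which proves the claim.

Choose such sets with $T\cap T'=\{1\}$, $2\in T$, and $3\in T'$. Choose $g$ and $g'$ supported on them, sending row $1$ to rows $2$ and $3$ respectively. Let $\tau$ be the involution that exchanges rows $1$ and $2$ through $g$ and fixes the other rows. It agrees with $g$ on the rows in $T'$, so

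$$gg'g^{-1}g'^{-1}=\tau\,(g'\tau g'^{-1}).$$

This element of $S$ has order three, cycles rows $1,2,3$, and is the identity elsewhere. Invert it if necessary so that it sends row $1$ to row $2$.

Conjugating by elements that are the identity on rows $1$ and $2$ gives elements $c_i$ of the same kind on rows $1,2,i$, for every $i\ge3$. They all agree on row $1$. Transport a basis of row $1$ by $c_i$ and $c_i^2$. In these bases the $c_i$ are the plain cycles $(1\,2\,i)$, which generate $\mathrm{Alt}(n)$. $\square$

### B.2 Decomposition with controlled index

**Proposition B.1 (Thin blocks and clusters).** *Let $G\le O(V)$ lie in $\mathcal G_r$. There are an open subnormal subgroup $H$ and an $H$-invariant orthogonal decomposition*

$$V=\bigoplus_bW_b\oplus\bigoplus_cV_c$$

*with the following properties.*

1. *The image of $H$ on each $W_b$ is thin.*
2. *For each $c$ there are $m_c\ge1$, $n_c\ge n_0m_c^4$, a group $K_c\le O(m_c)$ in $\mathcal G_r$, and a homomorphism $H\to K_c\wr\mathrm{Sym}(n_c)$. The space $V_c$ embeds isometrically and equivariantly in $(\mathbb R^{m_c})^{n_c}$ with codimension at most $m_c$.*
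3. *There is a closed $L_c\trianglelefteq K_c$ such that $K_c/L_c$ has solvable component group. Every element of $L_c\wr\mathrm{Alt}(n_c)$ comes from an element of $H$ that is the identity on $V_c^\perp$.*
4. *With $w=\sum_b\dim W_b$ and an absolute constant $C_1$,*

$$\log[G:H]\le C_1\Big(w\log n_0+\sum_cm_c\log n_c\Big).\tag{B.1}$$

*If $G$ permutes coordinates, we may arrange that the $W_b$ are fixed coordinate axes, that $V_c=(\mathbb R^{m_c})^{n_c}$ is a coordinate subspace, and that $K_c\le\mathrm{Sym}(m_c)$.*

*Proof.* We shrink $H$, starting from $G$. At every stage, $V$ is an orthogonal sum of finished thin blocks, finished clusters, and active *pieces*. The pieces are $H$-irreducible and are split again whenever $H$ shrinks.

The complexification of a piece $W$ is $W'$ or $W'\oplus\overline{W'}$, with $W'$ irreducible. Call $\dim W'$ the *size* of $W$. Apply Lemma B.1 to the image of $H$ on every $W'$, perform the first applicable step below, and repeat.

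**Step 1: a thin block.** If some piece satisfies (a), pass to the preimage of the thin subgroup and declare that piece finished.

**Step 2: a small permutation group.** All pieces now satisfy (b). Suppose one of them has $n<n_0$, or has a row permutation group not containing $\mathrm{Alt}(n)$. Pass to the kernel of that row permutation action. By (F2), the index is at most $n_0^n$.

**Step 3: a light class.** Otherwise, let $H_+$ be the subgroup inducing even row permutations on all pieces and finished clusters. It maps onto the alternating group of each piece. Put two pieces in the same *class* if these maps have the same kernel.

By (F4), the rows in a class can be relabeled so that the maps agree on $H_+$. They then agree on $H$, because an element of $\mathrm{Sym}(n)$ is determined by its conjugation action on $\mathrm{Alt}(n)$. The complexified sum of the class thus embeds in $(\mathbb C^m)^n$ with codimension at most $m$, where $m\le\sum_W2u_W$.

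If some class has $n<n_0m^4$, pass to the kernel of its row permutation action. Since $m\le\prod_W2u_W$, the logarithm of the index is at most

$$n\log n\le\sum_W4n\log(n_0u_W).\tag{B.2}$$

**Step 4: a cluster.** All classes now have $n\ge n_0m^4$. Choose one with the largest $n$, and call its sum $V_c$.

*Isolating the shuffle.* Surjections onto nonabelian simple groups with distinct kernels are jointly surjective. So $H_+$ realizes any even permutation on this class while fixing all rows of the other classes. Using property 3, we may also make it fix all rows of the finished clusters.

Within the subgroup fixing all these other rows, choose a minimal finite subgroup $S$ with image $\mathrm{Alt}(n)$. It exists by (F5). By minimality and simplicity, every proper normal subgroup of $S$ has trivial image. Hence Lemma B.2 applies to $S$.

It follows that $S$ is trivial on the thin blocks. It is also trivial on each row of every other class, since those rows have dimension at most $n^{1/4}$. On each row of a finished cluster $c'$, it acts through $L_{c'}$, so property 3 lets us cancel this action. Thus the restriction of $S$ to $V_c$, extended by the identity, lies in $H$. By Lemma B.3, $H$ contains the plain $\mathrm{Alt}(n)$, acting trivially on $V_c^\perp$.

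*Real structure.* The complement of $V_c\otimes\mathbb C$ in $(\mathbb C^m)^n$ has dimension at most $m$, so $\mathrm{Alt}(n)$ fixes it pointwise. Therefore $\mathbb C^m\otimes\mathbf 1^\perp$ is the nontrivial isotypic component of $V_c\otimes\mathbb C$, and it is stable under conjugation. The standard representation is real and absolutely irreducible. We can thus choose the orthonormal basis of $\mathbb C^m$ so that the real vectors of this component are $\mathbb R^m\otimes\mathbf 1^\perp$.

Write $h(v\otimes e_i)=k_iv\otimes e_{\pi(i)}$, and call the $k_i$ the *entries* of $h$. For real $v,v'$, for $j\ne i$, and for $l\notin\{\pi(i),\pi(j)\}$, the number

$$\langle k_iv,v'\rangle=\big\langle h(v\otimes(e_i-e_j)),\,v'\otimes(e_{\pi(i)}-e_l)\big\rangle$$

is real. All entries therefore lie in $O(m)$. Real representations are determined by their complexifications, so $V_c$ embeds equivariantly and isometrically in $(\mathbb R^m)^n$.

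*The row group.* Plain permutations can move any entry to any position. The set $K$ of all entries is therefore the image of the stabilizer of row $1$, a closed group in $\mathcal G_r$. Let $L_c\trianglelefteq K$ consist of the entries of elements supported on one row. Let $E$ consist of the entries of elements that preserve every row and are supported on at most three. In both definitions, the elements must also be the identity on $V_c^\perp$.

The set $E$ is invariant under conjugation by $K$, so it generates a closed normal subgroup $K_0\supseteq L_c$. Any two members of $E$ can be placed in row $1$ with supports in $\{1,2,3\}$ and $\{1,4,5\}$. Their commutator then lies in $L_c$. Hence $K_0/L_c$ is abelian.

Conjugate a plain $3$-cycle by $h$, and cancel its row permutation with another plain $3$-cycle. This shows that $k_ik_j^{-1}\in E$. All entries of $h$ thus lie in one coset of $K_0$, which defines a homomorphism $H\to K/K_0$.

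By (F5) and (F1), $K$ has an open normal subgroup $K_1$ of index at most $(m+71)!$ with $K_1/K^0$ abelian. Put $K_c=K_0K_1$, and replace $H$ by the preimage of $K_c/K_0$. The quotient $K_c/L_c$ has solvable component group. Properties 2 and 3 hold for $V_c$, which we declare finished.

**Termination.** Every step passes to an open normal subgroup containing all elements that are trivial on the active pieces. The properties of finished parts therefore persist. Each step either finishes a piece or at least halves the size of one, so the process ends.

**The index.** Step 1 costs $O(\dim W_b)$ in logarithmic index, and Step 4 costs $O(m_c\log n_c)$.

In Steps 2 and 3, spread the cost over the affected pieces, using Eq. (B.2) in Step 3. A piece has dimension at least $nu/2$, so it pays at most $8\log(n_0u)/u$ per dimension. Its descendants inherit this charge and have size at most $u$. Successive values of $u$ along a line of descendants therefore decrease by a factor of at least two. The total charge per dimension is at most

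$$32\log(n_0u_*)/u_*,$$

where $u_*$ is the last such value.

For a thin block, this is at most $32\log n_0$. A piece entering cluster $c$ has size at least $n_c-1$, so $u_*\ge n_c-1$. Since $\dim V_c\le n_cm_c$, the whole cluster carries charge $O(m_c\log n_c)$. This proves Eq. (B.1).

**Permutation groups.** Take the pieces to be the coordinate subspaces of the $H$-orbits, with orbit length as size. Singletons satisfy (a) at no cost. A maximal block system of any larger orbit gives (b) with codimension zero. The argument above now applies unchanged. Rows are identified by elements of $G$ in Lemma B.3, so all entries are permutation matrices. $\square$

### B.3 The tree

Apply Proposition B.1 to $G$, and then recursively to each $K_c$. Let $\mathcal T$ have weight $w$ and clusters $(n_c,\mathcal T_c)$, where $\mathcal T_c$ is the tree obtained for $K_c$.

By induction, $\mathcal T_c$ is a skeleton of $K_c$. Its group $N_c$ is generated by alternating groups of degree at least $n_0$, so its image lies in $L_c$ by Lemma B.2. Properties 2 and 3 now show that $\mathcal T$ is a skeleton of $G$.

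A space whose tree has height $j$ has dimension at least $2^j$. A cluster whose rows have height $j$ therefore has $n_c\ge n_02^j$. Since $\dim V_c\ge(n_c-1)m_c$,

$$1\le D/d\le\prod_{j\ge0}\big(1-2^{-j}/n_0\big)^{-1}\le2.$$

## C THE CAPACITY LOWER BOUND

### C.1 Random codes

Put $\lambda=q^{C_2}$. We choose $C_2$ in terms of $r$, then $n_0$, and finally a large threshold $q_0$. Assume $q\ge q_0$.

An *$(R,h)$-code* for an action of $G$ is a random vector $X$ such that

$$\|X\|^2\le R,\qquad \sup_y\mathbb E\,e^{-\lambda d_G(X,y)^2}\le e^{-h}.\tag{C.1}$$

We use three operations, always with $R\ge1$.

- **Sums.** Independent codes on orthogonal invariant subspaces combine, and their parameters add.
- **Finite index.** A code for $H\le G$ is a code for $G$ with $h$ reduced by $\log[G:H]$. Indeed, $d_G(X,y)$ is the minimum of $d_H(X,gy)$ over coset representatives $g$.
- **Projection.** Projecting away an invariant subspace of dimension at most $m$ reduces $h$ by at most $1+m\log(3\sqrt{\lambda R})$. To see this, take a $\lambda^{-1/2}$-net of the ball of radius $\sqrt R$ in that subspace. For the projected vector $\bar X$,
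$$e^{-\lambda d_G(\bar X,y)^2}\le e\sum_{y'\text{ in the net}}e^{-\lambda d_G(X,y+y')^2}.$$

**Lemma C.1 (Thin blocks).** *For a suitable $C_2=C_2(r)$, every thin subgroup of $O(s)$ has an $(s\log q,\,4s\log q)$-code.*

*Proof.* Put $R=s\log q$ and $t=q^{-10}$. There is $s_0=s_0(r)$ such that, for $s\ge s_0$, the group is covered by $q^s$ balls of radius $t$. Take $C_2=8s_0+22$.

For $s\ge s_0$, let $X$ be uniform in the ball of radius $\sqrt R$. The event $d_G(X,y)\le t\sqrt R$ is empty unless $\|y\|\le2\sqrt R$. In that case it is covered by $q^s$ balls of radius $3t\sqrt R$. The expectation in Eq. (C.1) is at most $q^s(3t)^s+e^{-\lambda t^2R}\le q^{-4s}$.

For $s<s_0$, let $\|X\|$ be uniform on $[0,\sqrt R]$. Since $d_G(X,y)\ge\big|\|X\|-\|y\|\big|$, the expectation is at most $\sqrt{\pi/(\lambda R)}\le q^{-4s}$. $\square$

### C.2 One level of shuffling

A constant-factor loss at each level would make the final radius depend on the height of the tree. The next lemma avoids such a loss.

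**Lemma C.2 (Shuffling a code).** *Let $k\ge q$ be an integer, $R\ge\log k$, and $1\le\theta\le2$. Suppose $K$ has an $(R,\log k+\theta R)$-code. Put $b^*=\log\mathrm{Ms}(k,n)$. Then $K\wr\mathrm{Sym}(n)$ has an $(R^*,h^*)$-code with*

$$R^*\ge b^*,\qquad h^*\ge b^*+(\theta-5R^{-1/3})R^*.$$

*Proof.* Write $Z$ for the given code, and $d_*$ for the orbit distance of the wreath product.

**Case $n<16k$.** Use $n$ independent copies of $Z$. Then $R^*=nR\ge b^*$ and $h^*=n\log k+\theta R^*-\log n!$. Since $\mathrm{Ms}(k,n)\le(17k)^n/n!$, we get $h^*\ge b^*+(\theta-3/R)R^*$.

**Case $n\ge16k$.** Put $J=\lfloor\log_4(n/k)\rfloor\ge2$. Then

$$b^*\le k\log\big(e(1+n/k)\big)\le3kJ.\tag{C.2}$$

Taking $y=0$ in Eq. (C.1) shows that $\|Z\|^2\ge R/(2\lambda)$ with probability at least $1/2$. Some shell $2^{-i-1}\sqrt R<\|Z\|\le2^{-i}\sqrt R$ therefore has probability at least $1/(2\log\lambda)$. Condition on this shell and multiply by $2^i$. The resulting vector $Z'$ satisfies $\sqrt R/2\le\|Z'\|\le\sqrt R$, and the bound in Eq. (C.1) grows by at most the factor $2\log\lambda$.

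Set $\tau=R^{-1/3}$ and $\delta^2=(1-\tau)\theta R/\lambda\le R/16$. Markov's inequality gives

$$p:=\sup_y\mathbb P\big(d_K(Z',y)<\delta\big)\le\frac{2\log\lambda}{k}\,e^{-\tau\theta R}.\tag{C.3}$$

Take independent copies $Z_{ja}$ of $Z'$, for $0\le j<J$ and $1\le a\le k$. Let $X$ have $4^j$ rows equal to $2^{-j}Z_{ja}$ for each pair $(j,a)$. This uses at most $n$ rows; set the rest to zero. Then $\|X\|^2\le kJR$.

Fix $y=(y_1,\dots,y_n)$ with $\|y\|^2\le4kJR$. Call $(j,a)$ *served* if at least $\tau4^j$ indices $i$ satisfy $d_K(Z_{ja},2^jy_i)<\delta$. These events are independent. Any such index has $2^j\|y_i\|\ge\sqrt R/4$. Let $s_j$ be the number of indices satisfying this last inequality. Summing a geometric series for each $i$ gives

$$\sum_j4^{-j}s_j\le\frac43\cdot\frac{16\|y\|^2}{R}\le86\,kJ.$$

By Markov's inequality, $(j,a)$ is served with probability at most $p_j=p\,4^{-j}s_j/\tau$. By Eq. (C.3), the average of the $p_j$ is at most $172\,\tau^{-1}(\log\lambda)e^{-\tau\theta R}$.

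Under every matching of rows, an unserved pair contributes at least $(1-\tau)\delta^2$ to the squared distance. Independence and the arithmetic–geometric mean inequality give

$$\mathbb E\,e^{-\tau\lambda d_*(X,y)^2}\le\prod_{j,a}\Big(p_j+e^{-\tau(1-\tau)^2\theta R}\Big)\le\Big(173\,\tau^{-1}(\log\lambda)\,e^{-\tau(1-\tau)^2\theta R}\Big)^{kJ}.$$

If $\|y\|^2>4kJR$, then $d_*(X,y)^2\ge kJR$ and the final bound still holds.

Thus $\sqrt\tau X$ is a code with

$$R^*=kJR^{2/3},\qquad h^*=(1-\tau)^2\theta R^*-kJ\log\big(173R^{1/3}\log\lambda\big).$$

We have $\log\lambda\le C_2R$ and $R\ge\log q_0$. For large $q_0$, it follows that $3+\log(173R^{1/3}\log\lambda)\le R^{1/3}$. Together with Eq. (C.2) and $(1-\tau)^2\theta\ge\theta-4\tau$, this proves the lemma. $\square$

### C.3 Induction over the skeleton

The count $B_{\mathcal T}(q)$ is the number of orbits on colorings of a subgroup of $\mathrm{Sym}(D)$. Hence

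$$B_{\mathcal T}(q)\ge\mathrm{Ms}(q,D)\ge\mathrm{Ms}(q,d).\tag{C.4}$$

Consider a cluster with $n$ rows of dimension $m$, and put $k=B_{\mathcal T_c}(q)$. For large $q_0$ we have $k\ge n_0m^4$. This follows from $k\ge q$ when $m<32$, and from Eqs. (A.2) and (C.4) otherwise. Eq. (A.2) now gives

$$b^*=\log\mathrm{Ms}(k,n)\ge\tfrac14\sqrt{n_0}\,m^2\log\max(n,k).\tag{C.5}$$

In particular, a tree of height $j$ has $\log B_{\mathcal T}(q)\ge2^j\log q$.

Define

$$\theta_0=2,\qquad \theta_{j+1}=\theta_j-5(2^j\log q)^{-1/3}-\tfrac1{10}2^{-j/2}.$$

For large $q_0$, every $\theta_j$ is at least $1$.

**Claim.** *If the tree constructed for $G$ has height $j$ and $b=\log B_{\mathcal T}(q)$, then $G$ has an $(R,b+\theta_jR)$-code with $R\ge b$.*

We use induction on $j$, and assign each part of the decomposition its share of Eq. (B.1).

A thin block of dimension $s$ has share $C_1s\log n_0\le s\log q$. After subtracting this, Lemma C.1 leaves $R=s\log q$ and $h\ge s\log q+2R$.

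Now take a cluster whose row tree has height $i<j$. Apply the inductive claim to $K_c$, followed by Lemma C.2. The result is also a code for $H$ acting on $(\mathbb R^m)^n$. Projecting it to $V_c$ and subtracting the cluster's share of Eq. (B.1) costs at most

$$1+m\log(3\sqrt{\lambda R^*})+C_1m\log n\le(C_1+C_2+3)\,m\log\max(n,k)+m\log R^*.$$

Use $R^*\ge b^*$, Eq. (C.5), and $\log R^*\le4(R^*)^{1/4}$. The cost divided by $R^*$ is at most

$$\frac{4(C_1+C_2+3)}{\sqrt{n_0}\,m}+\frac{4}{n_0^{3/8}\sqrt m}\le\frac1{10\sqrt m}\le\frac{2^{-i/2}}{10},$$

provided $n_0$ is large in terms of $r$. The cluster therefore retains at least $b^*+\theta_{i+1}R^*$. Since $\theta_{i+1}\ge\theta_j$, the sum and finite-index operations prove the claim.

For the resulting code, every open $d_G$-ball of radius $\sqrt{R/\lambda}$ has probability at most $e^{-b}$. A maximal separated set in the ball of radius $\sqrt R$ thus has at least $e^b$ points. After rescaling,

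$$\mathrm{Pack}_G(q^{-C_2/2})\ge B_{\mathcal T}(q).$$

Proposition 1 gives the first inequality in Eq. (4) for $q\ge q_0$. For smaller $q$, replace $q$ by a fixed power and enlarge $C$. $\square$

## D THE CAPACITY UPPER BOUND

A *$\delta$-cover* of an action is a subset of the unit ball that is within orbit distance $\delta$ of every point of that ball.

**Lemma D.1 (Shuffling a cover).** *Let $1/\eta\ge14$ be an integer, and put $\kappa=\eta^{-8}$. If $K$ has a $\delta$-cover of size $k$, then $K\wr\mathrm{Alt}(n)$ has a $(\delta+2\eta)$-cover of size at most $2\,\mathrm{Ms}(k\kappa,n)$.*

*Proof.* We first approximate a sequence $t_1\ge\dots\ge t_s\ge0$ on geometric blocks, following Birgé (1987). Group the indices by the value of $\lfloor\log_{1+\eta^2}i\rfloor$, and replace each $t_i$ by the minimum $\tilde t_i$ over its block. Every level set of $t$ is an initial segment, and it loses at most an $\eta^2$ fraction of its indices. Integrating over levels gives

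$$\|t-\tilde t\|^2\le\|t\|^2-\|\tilde t\|^2\le\eta^2\|t\|^2.$$

The number of blocks is at most $f(s)=\min(s,1+2\eta^{-2}\log s)$. Applying Eq. (A.2) separately for $s\le\eta^{-4}$ and $s>\eta^{-4}$ gives

$$(3/\eta)^{f(s)}\le\mathrm{Ms}(\kappa,s).\tag{D.1}$$

Now let $x=(x_1,\dots,x_n)$ lie in the unit ball. Modulo $K$, approximate each row by $\|x_i\|z_{a(i)}$, with $z_{a(i)}$ in the given cover. The total error is at most $\delta$. Sort the rows first by the label $a(i)$ and then by decreasing $\|x_i\|$.

Let $n_1,\dots,n_k$ be the multiplicities of the labels. The vector of row norms is within $\eta$ of the unit ball of a subspace determined by these multiplicities, of dimension at most $\sum_{n_a>0}f(n_a)$. Take an $\eta$-net of that ball. By Eq. (D.1), the total number of approximants is at most

$$\sum_{n_1+\dots+n_k=n}\ \prod_a\mathrm{Ms}(\kappa,n_a)=\mathrm{Ms}(k\kappa,n).$$

Adding their images under one transposition accounts for odd sorting permutations. $\square$

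**Proof of the second inequality in Eq. (4).** Put

$$\eta_j=\frac{2^{-j}}{7q},\qquad \kappa_j=\eta_j^{-8},\qquad Q=\kappa_0^3\le q^{96},\qquad \delta_0=\eta_0,\qquad \delta_{j+1}=\delta_j+3\eta_j.$$

Every $\delta_j$ is less than $1/q$. We claim that the group of a shuffle tree of height $j$ has a $\delta_j$-cover of size at most $B_{\mathcal T}(Q)/\kappa_j^2$.

At height zero, use a Euclidean net of size $(3/\eta_0)^w\le Q^w/\kappa_0^2$.

A tree of height $j+1$ consists of $p\ge1$ clusters with rows of height exactly $j$, together with a possibly empty tree of height at most $j$. By induction, Lemma D.1, and Eqs. (A.1)–(A.2), each of these clusters has a $(\delta_j+2\eta_j)$-cover of size at most

$$\frac{2\,\mathrm{Ms}(B_{\mathcal T_c}(Q),n_c)}{\mathrm{Ms}(\kappa_j,n_c)}\le2\kappa_j^{-6}\,\mathrm{Ms}(B_{\mathcal T_c}(Q),n_c).$$

The remaining tree is covered by induction. Combine these covers using an $\eta_j$-net for the norms of the at most $p+1$ parts. This gives a $\delta_{j+1}$-cover of size at most

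$$B_{\mathcal T}(Q)\big(2\kappa_j^{-6}(3/\eta_j)^2\big)^p\le B_{\mathcal T}(Q)\,\kappa_j^{-4}\le B_{\mathcal T}(Q)/\kappa_{j+1}^2,$$

which proves the claim.

If $\mathcal T$ is a skeleton of $G$, then $d_N\ge d_G$ on the embedded copy of $\mathbb R^d$. Each point of the cover is within $\delta_j<1/q$ of at most one member of a $2/q$-packing. Hence

$$\mathrm{Cap}_G(1/q)\le\mathrm{Pack}_G(2/q)\le B_{\mathcal T}(q^{96}).$$

This completes the proof of Theorem 1. $\square$

## E PROOFS OF THE PÓLYA LAW AND THE COROLLARIES

**Proof of Theorem 2.** For every shuffle tree,

$$2\,\mathrm{Pol}_N(q)\le B_{\mathcal T}(2q).$$

This is clear at height zero. The induction step follows because a cluster over an alphabet of size $k$ has at most $2\,\mathrm{Ms}(k,n)\le\frac2{n+1}\mathrm{Ms}(2k,n)$ orbits, by Eq. (A.1).

Take the skeleton from Theorem 1. The number of cycles of a permutation is the dimension of its fixed space, and $\mathbb R^d$ is an $N$-subrepresentation of $\mathbb R^D$. The image of $N$ in $G$ therefore has at most $\mathrm{Pol}_N(q)$ orbits on colorings of the $d$ coordinates. So

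$$\mathrm{Pol}_G(q)\le B_{\mathcal T}(2q)\le\mathrm{Cap}_G\big((2q)^{-C}\big).$$

For the converse, build a skeleton from the permutation version of Proposition B.1. With $q_1=\lceil16n_0^{C_1+1}\rceil$, we prove by induction that

$$\mathrm{Pol}_G(q_1q)\ge n_0d^4B_{\mathcal T}(q).\tag{E.1}$$

The decomposition gives

$$\mathrm{Pol}_G(q_1q)\ge[G:H]^{-1}(q_1q)^w\prod_c\mathrm{Ms}\big(\mathrm{Pol}_{K_c}(q_1q),n_c\big).$$

By induction and Eqs. (A.1)–(A.2), the factor for cluster $c$ is at least

$$\mathrm{Ms}(B_{\mathcal T_c}(q),n_c)\;n_c^{\sqrt{n_0}\,m_c^2/4}.$$

After dividing by its share of Eq. (B.1), the surplus factor is at least $n_c^6\ge n_0(2n_cm_c)^4$, for large $n_0$. Each fixed coordinate has surplus at least $n_02^4$. A product of numbers that are all at least two is at least their sum, so Eq. (E.1) follows.

Finally, $\mathrm{Cap}_G(1/q)\le B_{\mathcal T}(q^{96})\le\mathrm{Pol}_G(q_1q^{96})$. Enlarging $C$ gives Eq. (5). $\square$

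**Proof of Corollaries 1 and 2.** Corollary 1 follows from Eq. (C.4).

Since $H$ is open and subnormal, each top-level $\mathrm{Alt}(n_c)$ is a composition factor of $G/G^0$. If this group is solvable, there are no clusters and $B_{\mathcal T}(q)=q^d$.

In general $n_c\le t$, and $B_{\mathcal T_c}(2)\ge m_c+1$. Cluster $c$ therefore contributes at least

$$\log\binom{n_c+m_c}{m_c}\ge\tfrac34m_c\log n_c\ge\tfrac34\,n_cm_c\frac{\log t}{t}$$

to $\log B_{\mathcal T}(2)$. The remaining coordinates contribute $w\log2$. Summing proves Eq. (6). $\square$

**Proof of Corollary 3.** By Theorem 1, it suffices to show that, for $q\ge3$ and $\ell_0\ge0$,

$$\#\{i:\ell(i)\le\ell_0\}\log q-\ell_0D\ \le\ \log B_{\mathcal T}(q)\ \le\ \log q\sum_{i=1}^De^{-\ell(i)/(4\log q)}.\tag{E.2}$$

Indeed, if a positive fraction of coordinates has load at most $\ell_0$, the left side is $\Omega(D)$ for a large fixed $q$. Conversely, if the right side is $\Omega(D)$ for a fixed $q$, a positive fraction of coordinates has bounded load.

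For the lower bound, color only the invariant set $I=\{i:\ell(i)\le\ell_0\}$. The group induced on $I$ by all row permutations has order at most $\prod n_c!$, taken over the copies of clusters that meet $I$. Spread $n_c\log n_c$ evenly over the $n_cD_c$ coordinates of each such copy. The copies charging a given coordinate are nested and contain a common member of $I$. That coordinate is therefore charged at most $\ell_0$, and the group has order at most $e^{\ell_0D}$.

For the upper bound, consider a cluster with $n\ge10^4$ rows and $k=B_{\mathcal T_c}(q)$, so that $3\le k\le q^{D_c}$. If $k\ge\sqrt n$, then

$$\mathrm{Ms}(k,n)\le\big(e(1+k/n)\big)^n\le(kn^{-1/4})^n.$$

If $k<\sqrt n$, then $\log\mathrm{Ms}(k,n)\le\sqrt n\log(n+1)\le n^{3/4}$. In both cases,

$$\log\mathrm{Ms}(k,n)\le n\log k\cdot\exp\Big(-\frac{\log n}{4D_c\log q}\Big).$$

Substituting this into Eq. (3) and inducting on the height proves Eq. (E.2). $\square$
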